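# How Far Apart Are Two Random Persistence Diagrams? An Ajtai–Komlós–Tusnády Law and the Cost of Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Figalli–Gigli distance SFG of Janthial and Lacombe can be arbitrarily smaller than the Figalli–Gigli (1-Wasserstein) distance FG between persistence diagrams. On diagrams computed from data the two nevertheless look proportional, and these authors asked why.

We determine the order of both distances for the Čech diagrams of two independent Poisson samples on a flat torus of volume $n$. In every positive homological degree, SFG has order $\sqrt n$. For loops in the plane, and for cavities in any dimension, FG has order $\sqrt{n\log n}$, as if the points of the diagrams were independent. Slicing then loses a factor of order exactly $\sqrt{\log n}$. We deduce that the law of large numbers for planar persistence diagrams holds in the 1-Wasserstein distance at the sharp rate $\sqrt{\log n/n}$. The filtration is not truncated, so the percolation thresholds are included.

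## 1 Introduction

Persistence diagrams summarize the topology of a point cloud across scales. Their reference metric is the partial matching distance FG, which is costly to evaluate and does not yield a positive definite kernel. Carrière et al. (2017) therefore replaced it by a sliced distance, and Janthial and Lacombe (2026) gave an intrinsic version, SFG, which slices along geodesics issued from the diagonal.

Janthial and Lacombe prove that $\mathrm{SFG}\le 3\,\mathrm{FG}$, and show with periodic diagrams that no reverse inequality holds. In their experiments, however, the ratio SFG/FG stays roughly between $0.6$ and $1.2$. They ask whether assumptions on the distribution of the diagrams explain this gap.

To answer, one must know how large FG is between the diagrams of two samples of the same process. A sample of size $n$ produces about $n$ points in a half-plane. If these were independent, the theorem of Ajtai, Komlós and Tusnády (1984) would suggest a matching cost of order $\sqrt{n\log n}$. But births and deaths are paired by a global rule, and one sample point can alter a long sequence of bars located far from it. To our knowledge, the estimate available so far was $o(n)$, from the law of large numbers.

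**Contributions.** For Poisson samples in dimension $d\ge2$ we prove the following.

- In all degrees $1\le k\le d-1$, SFG has order $\sqrt n$, and the order of FG lies between $\sqrt{n\log n}$ and $n^{2/3}$ (Theorem 1).
- In degree $d-1$, FG has order $\sqrt{n\log n}$ (Theorem 2). This is the main result, and it settles the planar case.
- In a planar square, the normalized diagram converges to its limit at the exact rate $\sqrt{\log n/n}$ (Theorem 3).

Thus the observed proportionality fails asymptotically even for typical diagrams. In top degree it fails very slowly: from a thousand to a million points, $\sqrt{\log n}$ grows by a factor $\sqrt2$.

**Outline.** Section 2 fixes the setting and discusses earlier work. Section 3 states the results and proves those valid in every degree. Section 4 proves the sharp bound in top degree and its planar consequence.

## 2 Background

### 2.1 Persistence diagrams of random point clouds

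Our persistence modules are finite sums of interval modules over a fixed field. A bounded bar $[x_1,x_2)$ is identified with a point $x$ of $\Omega=\{x_1<x_2\}$, and has length $\ell(x)=x_2-x_1$. The diagram $\mathrm{Dgm}(M)$ is the sum of the Dirac masses at the bounded bars of $M$.

Let $d\ge2$, $1\le k\le d-1$, $T=\mathbb R^d/L\mathbb Z^d$ and $n=L^d$. For finite $X\subset T$, let $f_X$ be the distance to $X$, with the convention $f_\emptyset=\operatorname{diam}T$. Put $X_r=\{f_X\le r\}$. The Čech diagram $\mathrm{Dgm}(X)$ is the diagram of $(H_k(X_r))_{r\ge0}$.

Throughout, $\eta,\eta'$ are independent Poisson processes of intensity one on $T$, and
$$\mu=\mathrm{Dgm}(\eta),\qquad \mu'=\mathrm{Dgm}(\eta').$$
We assume that $n$ is large in terms of $d$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and may change from line to line.

### 2.2 Distances between persistence diagrams

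We use the exponent $1$ only, and write $\mu(\varphi)=\int\varphi\,d\mu$. For finite measures of finite total persistence, Kantorovich duality in $\overline\Omega/\partial\Omega$ gives (see Divol and Lacombe, 2021a)
$$\mathrm{FG}(\mu,\mu')=\sup\{(\mu-\mu')(\varphi):\ \varphi\text{ is 1-Lipschitz},\ \varphi|_{\partial\Omega}=0\}.\tag{1}$$
Writing one-dimensional transport costs with distribution functions, the definition of Janthial and Lacombe (2026) becomes
$$\mathrm{SFG}(\mu,\mu')=\frac1{\sqrt2}\int_{\mathbb R}\int_0^\infty|(\mu-\mu')(g_{t,s})|\,ds\,dt,\qquad g_{t,s}(x)=\frac{\mathbf 1\{x_1\le t\le x_2,\ \ell(x)\ge s\}}{\ell(x)}.\tag{2}$$

We also use bottleneck stability (Cohen-Steiner et al., 2007). If each point of $X$ moves by at most $\varepsilon$, the old and new diagrams can be matched, to each other and to the diagonal, with all displacements at most $\varepsilon$ in sup norm.

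### 2.3 Probabilistic tools

Write $\Delta_zF(X)=F(X\cup\{z\})-F(X)$. The Mecke formula and the Poincaré inequality (Last and Penrose, 2017) state that
$$\mathbb E\sum_{z\in\eta}G(z,\eta\setminus\{z\})=\int_T\mathbb E\,G(z,\eta)\,dz,\qquad \operatorname{Var}F(\eta)\le\int_T\mathbb E(\Delta_zF(\eta))^2dz,\tag{3}$$
for $G\ge0$ and square-integrable $F$.

For martingale increments $\xi_i$ and $r\ge2$, Burkholder (1973) gives
$$\Big\|\sum\xi_i\Big\|_r\le C_r\Big\|\Big(\sum\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\Big)^{1/2}\Big\|_r+C_r\big\|\max|\xi_i|\big\|_r.\tag{4}$$

Finally, the Ajtai–Komlós–Tusnády (AKT) theorem states that the optimal matching between two independent samples of $N\ge2$ uniform points in a fixed square has expected length of order $\sqrt{N\log N}$.

### 2.4 Related works

**Random persistence diagrams.** Hiraoka et al. (2018) proved that normalized diagrams converge vaguely to a deterministic measure. Divol and Polonik (2019) and Divol and Lacombe (2021a) strengthened this to convergence in FG, and Arnal et al. (2024) treated submanifolds. These results do not give the rate of convergence in FG. The rates of Divol and Lacombe (2021b) concern averages of many independent diagrams, which is a different regime.

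Individual persistent Betti numbers satisfy central limit theorems (Hiraoka et al., 2018; Krebs and Polonik, 2019). Functional versions were proved for features of bounded spatial size (Biscio et al., 2020) and for cylindrical domains (Krebs and Hirsch, 2022). Such statements concern fixed resolution in $\Omega$, whereas FG depends on all resolutions down to $n^{-1/2}$.

**Matching and slicing.** Our passage from variances to transport follows the Fourier proof of the AKT bound by Bobkov and Ledoux (2021), which builds on Ambrosio et al. (2019). Worst-case comparisons between sliced and unsliced distances lose polynomial factors; see Carrière et al. (2017), Carlier et al. (2025) and Niles-Weed and Shkrob (2026).

## 3 The two distances between random diagrams

### 3.1 Main results

**Theorem 1 (Every degree).** *For $1\le k\le d-1$,*
$$\mathbb E\,\mathrm{SFG}(\mu,\mu')\asymp\sqrt n,\qquad c\sqrt{n\log n}\le\mathbb E\,\mathrm{FG}(\mu,\mu')\le Cn^{2/3}.$$

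**Theorem 2 (AKT law).** *For $k=d-1$,*
$$\mathbb E\,\mathrm{FG}(\mu,\mu')\asymp\sqrt{n\log n}.$$
*Moreover, for each $\varepsilon>0$ there is $A$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$\frac1{A\sqrt{\log n}}\le\frac{\mathrm{SFG}(\mu,\mu')}{\mathrm{FG}(\mu,\mu')}\le\frac A{\sqrt{\log n}}.$$

Let $\mu_n^{\rm sq}$ be the ordinary Euclidean Čech diagram, in degree one, of a unit-intensity Poisson sample in $[0,\sqrt n]^2$. Let $\nu$ be the limit of $\mu_n^{\rm sq}/n$. By Divol and Polonik (2019, Theorem 4.4), $\nu$ has finite mass and finite total persistence, and $\mathbb E\mu_n^{\rm sq}(\varphi)/n\to\nu(\varphi)$ for every $\varphi$ in (1).

**Theorem 3 (Rate in the planar law of large numbers).**
$$\mathbb E\,\mathrm{FG}(\mu_n^{\rm sq}/n,\ \nu)\asymp\sqrt{\frac{\log n}{n}}.$$

### 3.2 Stability under the addition of a point

Adding a point may change many bars, but the changes are nested. A *chain* is a signed measure
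$$\omega=\sum_{j=1}^m(\delta_{P_j}-\delta_{Q_j}),\qquad P_1\supset Q_1\supset P_2\supset\dots\supset Q_m,$$
where the $P_j,Q_j$ are bounded bars, $Q_m$ may be empty, and $\delta_\emptyset=0$. Its *gaps* are the sets $P_j\setminus Q_j$. If $\varphi$ takes values in $[0,A]$ and is nondecreasing under inclusion of bars, then
$$0\le\omega(\varphi)\le A.\tag{5}$$

The next lemma is a form of known results on maps to and from interval modules (Bubenik et al., 2023; Skraba and Turner, 2020).

**Lemma 1.** *Suppose that the kernel and cokernel of $M\to M'$ have together at most $K$ bars, contained in $[0,R)$ and of total length $\lambda$. Then $\mathrm{Dgm}(M')-\mathrm{Dgm}(M)$ is a signed sum of at most $K$ chains, whose gaps lie in $[0,R)$ and have total length at most $\lambda$. Each gap is a final segment of $P_j$ in a chain with sign $-$, and an initial segment in a chain with sign $+$. In particular, the FG distance between the diagrams is at most $\lambda$.*

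*Proof.* Factor the map through its image and treat one summand of the kernel or cokernel at a time.

Consider the quotient of $M$ by an interval submodule $[t,h)$ generated by $v\in M_t$. After rescaling a barcode basis, $v$ is a sum of basis elements $v_i$ with bars $[b_i,h_i)\ni t$. If $i\ne j$, $b_i\le b_j$ and $h_i\le h_j$, then replacing $v_j$ by $v_j+v_i$ gives another barcode basis and removes $i$ from the sum. We may thus assume
$$b_1<\dots<b_m\le t<h_m<\dots<h_1=h.$$

Put $h_{m+1}=t$ and $w_j=v_1+\dots+v_j$, which is born at $b_j$. The relations of the quotient are $w_m=0$ at time $t$, and $w_j=w_{j-1}$ at time $h_j$, where $w_0=0$. By descending induction they are equivalent to $w_j=0$ at time $h_{j+1}$. So each $P_j=[b_j,h_j)$ is replaced by $Q_j=[b_j,h_{j+1})$. This is a chain whose gaps partition $[t,h)$.

An injection with interval cokernel is treated by indexing the modules by their finitely many critical values, taking duals and reversing time. In that case $P_1$ and $Q_1$ may both be unbounded, and we then discard this pair. ∎

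For $z\in T$ and a large constant $C_0$, define
$$R(z,X)=\max\{f_X(y):|y-z|\le f_X(y)\},\qquad K(z,X)=C_0\big(1+\#(X\cap \bar B(z,2R))\big)^{d+1}.$$
Note that $f_X(z)\le R$.

If $R>r$, moving from a maximizer towards $z$ gives a point of $\bar B(z,r)$ where $f_X\ge r$. One of $C$ fixed balls of radius $r/2$ is then empty. Hence, for $X=\eta$ and uniformly in $n$,
$$\mathbb P(R>r)\le Ce^{-cr^d},\qquad\text{and all moments of }K\text{ are bounded}.\tag{6}$$
The second assertion follows from the first by Cauchy–Schwarz.

Let $D_a(X)$ be the number of points of $\mathrm{Dgm}(X)$ with $x_2>a$.

**Lemma 2.** *The conclusion of Lemma 1 holds for $\Delta_z\mathrm{Dgm}(X)$, with these $K,R$ and with $\lambda\le Kf_X(z)$. Moreover,*
$$\mathbb ED_a(\eta)\le Cne^{-ca^d}\qquad(a\ge0).\tag{7}$$

*Proof.* Put $X'=X\cup\{z\}$. We have $X'_r=X_r$ for $r\ge R$, and $X'_r\subset X_{r+f_X(z)}$ for all $r$. So the bars of the kernel and cokernel of $H_k(X_r)\to H_k(X'_r)$ lie in $[0,R)$ and have length at most $f_X(z)$.

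To count them, cut $T$ into $3^d$ closed cubes. Intersect each cube with the balls of radius $r$ around the lifts of the sample points; boundedly many lifts of each point suffice. These pieces cover $X'_r$, and their nonempty intersections are convex. By the functorial nerve theorem (Bauer et al., 2023), $H_*(X'_r,X_r)$ is computed from the simplices of the nerve that use a piece of $z$. For $r<R$ these involve only points of $\bar B(z,2R)$, so at most $K$ of them have dimension at most $d$.

The kernel is a quotient of $H_{k+1}(X'_r,X_r)$, and the cokernel is a submodule of $H_k(X'_r,X_r)$. Passing to submodules or quotients does not increase the number of bars. This proves the first claim.

For (7), intersect each piece covering $X_r$ with the Voronoi cell of its center. Each bounded bar dies at the entry time $r$ of its own $(k+1)$-simplex of the new nerve. The sample points of this simplex are nearest neighbors of a point $y$ with $f_X(y)=r$. If $z$ is one of them, then $R(z,X\setminus\{z\})\ge r$ and the others lie in $\bar B(z,2r)$. Therefore
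$$D_a(X)\le\sum_{z\in X}K(z,X\setminus\{z\})\,\mathbf 1\{R(z,X\setminus\{z\})>a\}.$$
Apply (3) and (6). ∎

Fix $z$ and take $X=\eta$. Let $\lambda_a\le KR$ be the total length of those gaps $P_j\setminus Q_j$ for which $P_j$ dies after $a$. Such bars are rare by (7), but each could be sensitive to the addition of a point anywhere in a very large region. The next lemma controls this effect.

**Lemma 3.** *For all $a\ge0$, $\mathbb E\lambda_a\le Ce^{-ca^d}$.*

*Proof.* We may assume $2\le a\le\operatorname{diam}T$. Put
$$\varphi(x)=\ell(x)\min\{1,(x_2-a+1)_+\},\qquad F(X)=\mathrm{Dgm}(X)(\varphi).$$
The function $\varphi$ is $2a$-Lipschitz on $\{0\le x_1\le x_2\}$. Write $u(z)=\Delta_zF(\eta)$ and $f=f_\eta$.

If $R\le a-1$, then $\eta\neq\emptyset$ and $\varphi$ vanishes on all chains with sign $-$. Each pair in a chain with sign $+$ contributes a nonnegative amount to $u(z)$, equal to the length of its gap if it dies after $a$. Thus
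$$\lambda_a\le|u(z)|\,\mathbf 1\{\eta\ne\emptyset,\ f(z)\le a\}+KR\,\mathbf 1\{R>a-1\}.\tag{8}$$
The last term is handled by (6). We estimate the first by comparing the addition of a point with the motion of a point.

Regard $F$ as a function on $T^N$. By bottleneck stability,
$$|F(X)-F(Y)|\le Ca\,\big(D_{a-1}(X)+D_{a-1}(Y)\big)\max_i|X_i-Y_i|.$$
So $F$ is Lipschitz. Almost every $X$ is both a point of differentiability of $F$ and a density point of its own level set of $D_{a-1}$. At such points $\sum_i|\nabla_iF(X)|\le CaD_{a-1}(X)$. The Mecke formula and (7) give, for some $c_0>0$,
$$\mathbb E\int_T|\nabla u|\le Can\,e^{-c_0a^d}.$$

Let $0<\theta\le1$, and use polar coordinates around the nucleus of each Voronoi cell. On a ray, for $r\ge\theta$,
$$|u(r)|\le\frac2\theta\int_{\theta/2}^\theta|u|+\int_{\theta/2}^r|u'|.$$
Integrating over the rays up to length $a$ gives, when $\eta\ne\emptyset$,
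$$\int_{\{f\le a\}}|u|\le Ca^d\Big(\theta^{-d}\int_{\{f\le\theta\}}|u|+\theta^{1-d}\int_T|\nabla u|\Big).$$
Lemma 2 gives $|u|\le2aKf$, and Hölder's inequality gives $\mathbb E[K;f(z)\le\theta]\le C\theta^{d-1/2}$. By stationarity, the first term of (8) therefore has mean at most
$$Ca^{d+1}\big(\theta^{1/2}+\theta^{1-d}e^{-c_0a^d}\big).$$
Take $\theta=e^{-c_0a^d/d}$. ∎

### 3.3 Upper bounds

**Proposition 1.** $\mathbb E\,\mathrm{SFG}(\mu,\mu')\le C\sqrt n$.

*Proof.* By (2) and (3), it suffices to bound $\iint\|\Delta_z\mu(g_{t,s})\|_2\,ds\,dt$ by a constant.

The set $U=\{g_{t,s}>0\}$ is closed under enlarging bars, and
$$g_{t,s}=\frac1s\mathbf 1_U-\Big(\frac1s-\frac1\ell\Big)\mathbf 1_U.$$
By (5), $|\omega(g_{t,s})|\le1/s$ for every chain $\omega$.

For bars $P\supset Q$ of lengths $\ell\ge\ell'\ge0$, direct integration gives
$$\iint|g_{t,s}(P)-g_{t,s}(Q)|\frac{ds\,dt}{\sqrt s}=\frac{2\sqrt{\ell'}(\ell-\ell')+2(\ell^{3/2}-\ell'^{3/2})}{\ell}\le5\int_{\ell'}^{\ell}\frac{ds}{\sqrt s}.$$

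For integers $a\ge0$ let $E_a=\{t,s>0:\ a<\max(t,s)\le a+1\}$. Only bars dying after $a$ contribute on $E_a$. Along a chain the intervals $(\ell',\ell)$ are disjoint, so
$$\iint_{E_a}|\omega(g_{t,s})|\,s^{-1/2}\,ds\,dt\le10\sqrt{\lambda_a}.$$
Combining the two estimates on chains,
$$\iint_{E_a}|\Delta_z\mu(g_{t,s})|^2\sqrt s\,ds\,dt\le10K^2\sqrt{\lambda_a}.$$
Since $\iint_{E_a}s^{-1/2}\le2(a+1)^{3/2}$, Cauchy–Schwarz, (6) and Lemma 3 give
$$\iint_{E_a}\|\Delta_z\mu(g_{t,s})\|_2\,ds\,dt\le Ce^{-ca^d}.$$
Sum over $a$. ∎

From now on $a\ge0$ is an integer, and $\mu_a$ is the restriction of $\mu$ to $\Omega_a=\{x\in\Omega:a<x_2\le a+1\}$. For $0<\delta\le1$, put $\square_x=x+(0,\delta]^2$ and
$$V_a(\delta)=\delta^{-2}\int_{\mathbb R^2}\operatorname{Var}\mu_a(\square_x)\,dx.$$
If $\mu_a$ were a Poisson process, $V_a(\delta)$ would equal its mean number of points for every $\delta$.

**Lemma 4.** *For every integer $J\ge0$,*
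$$\mathbb E\,\mathrm{FG}(\mu_a,\mu'_a)\le C(a+1)^2\Big(\sum_{j=0}^JV_a(2^{-j})\Big)^{1/2}+C2^{-J}ne^{-ca^d}.$$

*Proof.* Let $\sigma=\mu_a-\mu_a'$, which is supported in $[0,a+1]^2$. Extend a test function of (1) by zero below the diagonal, and clip it between $\pm(3(a+1)-|x|)_+$. This gives a 1-Lipschitz function $\psi$ with the same integral against $\sigma$, and $\|\psi\|_{H^1}\le C(a+1)^2$.

Convolve $\psi$ at scale $2^{-J}$ with a Schwartz function of integral one whose Fourier transform is supported in the unit disc. This changes $\psi$ by at most $C2^{-J}$. By Cauchy–Schwarz,
$$|\sigma(\psi)|\le C2^{-J}|\sigma|(\Omega)+C(a+1)^2\Big(\int_{|\xi|\le2^J}\frac{|\hat\sigma(\xi)|^2}{1+|\xi|^2}d\xi\Big)^{1/2}.$$
The Fourier transform of $\mathbf 1_{(0,\delta]^2}$ has modulus at least $c\delta^2$ on $\{|\xi|\le1/\delta\}$. Plancherel's identity thus gives
$$\mathbb E\int_{|\xi|\le1/\delta}|\hat\sigma|^2\le C\delta^{-2}V_a(\delta).$$
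Sum over dyadic annuli and use (7). ∎

**Lemma 5.** *There is $c_1>0$ such that $V_a(\delta)\le Cne^{-c_1a^d}/\delta$.*

*Proof.* On $\Omega$, the indicator of $\Omega_a\cap\square_x$ is a signed sum of four indicators of quadrants that are closed under enlarging bars, two with each sign. By (5), $|\omega(\Omega_a\cap\square_x)|\le2$ for each chain.

Now consider $\int|\omega(\Omega_a\cap\square_x)|\,dx$. A pair $(P_j,Q_j)$ with both bars in $\Omega_a$ contributes at most $2\delta$ times the length of its gap. A pair with exactly one bar in $\Omega_a$ contributes $\delta^2$. A chain has at most two pairs of the second kind, since deaths are monotone along it. Their gaps reach the right end of $P_j$, which forces $R>a$. Hence
$$\int|\Delta_z\mu_a(\square_x)|^2dx\le4\delta K\lambda_a+4\delta^2K^2\mathbf 1\{R>a\}.$$
Since $(\mathbb EK\lambda_a)^2\le\mathbb E[K^3R]\,\mathbb E\lambda_a$, the claim follows from (3), (6) and Lemma 3. ∎

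Take $2^J\asymp n^{1/3}$ in Lemma 4, and use $\mathrm{FG}(\mu,\mu')\le\sum_a\mathrm{FG}(\mu_a,\mu_a')$. We obtain $\mathbb E\,\mathrm{FG}(\mu,\mu')\le Cn^{2/3}$.

### 3.4 Lower bounds

We complete the proof of Theorem 1 by finding about $n$ conditionally independent bars.

A set of $k+2$ points has at most one bar in degree $k$. It runs from the largest enclosing radius of a facet to the enclosing radius of the whole simplex. Take a small, nearly regular simplex with a unique facet of largest circumradius. Near this configuration both endpoints are smooth circumradii. Moving the vertex opposite that facet radially changes the death to first order and fixes the birth, while a dilation changes the birth. The map from points to bar is therefore a submersion there.

Consequently, the law of the bar of $k+2$ uniform points in the unit ball dominates a positive multiple of the uniform law on some square $\Sigma\subset\{0<x_1<x_2<1/4\}$. Shrink $\Sigma$ so that its diameter is less than its distance to the diagonal.

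Tile $T$ by congruent cubes of side between $8$ and $9$. Call a cube *active* if it contains exactly $k+2$ points, all in the unit ball at its center, and these points pass an auxiliary rejection test that makes their bar uniform on $\Sigma$. Cubes are active independently, with probability at least $c$. So their number $N$ is at least $cn$ with probability tending to one.

Let $\mathcal G$ be generated by the set of active cubes and the points outside them. Up to radius $1$, each active cluster is disjoint from all other balls. Thus, whenever $\varphi$ vanishes on $\{x_2\ge1\}$,
$$\mu(\varphi)=\sum_{i=1}^N\varphi(U_i)+(\text{a }\mathcal G\text{-measurable term}),\tag{9}$$
where, given $\mathcal G$, the $U_i$ are independent and uniform on $\Sigma$.

*The distance FG.* Resample the active clusters given $\mathcal G$, obtaining a diagram $\mu''$ with the law of $\mu$. After subtracting a constant, every 1-Lipschitz function on $\Sigma$ extends to a 1-Lipschitz function vanishing on $\partial\Omega\cup\{x_2\ge1\}$. By (1) and (9), $\mathrm{FG}(\mu,\mu'')$ is at least the optimal matching cost between the $U_i$ and their resampled copies. The AKT theorem and the triangle inequality give
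$$c\sqrt{n\log n}\le\mathbb E\,\mathrm{FG}(\mu,\mu'')\le2\,\mathbb E\,\mathrm{FG}(\mu,\mu').$$

*The distance SFG.* Let
$$\varphi=\int_0^{1/2}\Big(\int_0^{1/4}g_{t,s}\,ds-\int_{1/4}^{1/2}g_{t,s}\,ds\Big)dt.$$
This function vanishes unless $x_1<1/2$ and $\ell<1/2$, and it equals $\ell$ on $\Sigma$. By (2), $\sqrt2\,\mathrm{SFG}(\mu,\mu')\ge|(\mu-\mu')(\varphi)|$. Condition on $\mathcal G$ and $\mu'$, and apply the Berry–Esseen theorem to (9). For every $\varepsilon>0$ this gives
$$\mathbb P\big(\mathrm{SFG}(\mu,\mu')\le\varepsilon\sqrt n\big)\le C\varepsilon+o(1).\tag{10}$$
In particular $\mathbb E\,\mathrm{SFG}(\mu,\mu')\ge c\sqrt n$. This proves Theorem 1. ∎

## 4 The sharp rate in top degree

In this section $k=d-1$. We show that the box counts of the diagram obey a Poisson-type variance bound at every resolution.

**Proposition 2.** *For $0\le a\le\sqrt L$ and $0<\delta\le1$, one has $V_a(\delta)\le Cne^{-ca^d}$.*

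Fix such an $a$ and write $f=f_\eta$. The letter $H$ denotes a factor of the form $C\exp(Ca^{d-1})$, which may change from line to line and absorbs polynomials in $a$. Its constants may depend on the fixed exponents $q,r,\gamma$ introduced below.

### 4.1 Peaks and vacant components

A *peak* is a local maximum of $f$ with value in $(a,a+1]$. A peak lies in the interior of the convex hull of its nearest sample points, since otherwise some direction moves away from all of them. Almost surely, therefore, peaks are circumcenters of $d+1$ points and have distinct heights.

For a peak $y$, let $C_\beta(y)$ be its component in the vacant set $\{f>\beta\}$, taken to be empty if $\beta\ge f(y)$. Put
$$b(y)=\min\{\beta\ge0:\ f\le f(y)\text{ on }C_\beta(y)\}.$$
The minimum exists because $C_\beta(y)=\bigcup_{\beta'>\beta}C_{\beta'}(y)$.

The bounded bars of $H_{d-1}(\eta_r)$ form the kernel of the map to $H_{d-1}(T)$. This kernel is the cokernel of $H_d(T)\to H_d(T,\eta_r)$. By Poincaré–Lefschetz duality, it is the space of locally constant functions on $\{f>r\}$ modulo constants, with restriction as structure map.

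Set $\mu^*=\mu+\delta_{(0,\max f)}$. Computing ranks shows that, for $0\le\beta\le t$, the number $\mu^*(\{x_1\le\beta,\ x_2>t\})$ counts the components of $\{f>\beta\}$ whose maximum exceeds $t$. This gives the elder rule
$$\mu_a^*=\sum_{y\text{ peak}}\delta_{(b(y),f(y))}.\tag{11}$$

Tile $T$ by congruent closed cubes of side in $[1/2,1]$, called *cells*. The *block* $B_\alpha$ of a cell $\alpha$ consists of the cells within distance $a+2$ of it. Two sets of cells *overlap* if they share a cell. Each block overlaps $\Gamma\le H$ blocks.

The points in $B_\alpha$ determine $\min(f,a+2)$ on $\alpha$. If there are none, then $f>a+1$ on $\alpha$. Let $p$ be the probability that a given block is empty. With $\kappa$ the volume of the unit ball,
$$p\le e^{-\kappa a^d}\le Hp.\tag{12}$$

Let $Z_\alpha$ count the peaks in $\alpha$, and let $Z_\alpha^I$ count those with height in an interval $I$. By scaling, the $(d+1)$-tuples with circumcenter in $\alpha$ and circumradius at most $r$ have Lebesgue measure proportional to $|\alpha|r^{d^2}$. The circumscribed ball of a peak is empty, and $Z_\alpha\le\eta(B_\alpha)^{d+1}$. The iterated Mecke formula and Poisson moment bounds give, for every fixed $q$,
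$$\mathbb EZ_\alpha^I\le Hp|I|,\qquad\mathbb EZ_\alpha^q\le H,\qquad\mathbb EZ_\alpha^2\le Hp^{1/2}.\tag{13}$$
The last bound follows from the first two by Cauchy–Schwarz.

**Exploration from a peak.** Let $\alpha_1$ be the cell containing the peak $y$. At step $i$ we read the points in $B_{\alpha_i}$. The *level* of a cell not yet chosen is the supremum of those $\beta$ for which it is joined to $y$ by a path in $\alpha_1\cup\dots\cup\alpha_i$ along which $\min(f,a+2)>\beta$. Levels are determined by what has been read. We choose $\alpha_{i+1}$ of highest level, breaking ties by position relative to $\alpha_1$.

Let $N_\beta(y)$ be the number of cells meeting $C_\beta(y)$, and suppose $\beta<f(y)$. A cell of level above $\beta$ meets $C_\beta(y)$. Conversely, if an unchosen cell meets $C_\beta(y)$, follow a path in $C_\beta(y)$ from $y$ to it. The first unchosen cell on this path has level above $\beta$.

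Hence the first $N_\beta(y)$ cells chosen are exactly those meeting $C_\beta(y)$, and $N_\beta(y)$ is the first step after which no level exceeds $\beta$. The same exploration serves all values of $\beta$.

### 4.2 Components without a high point are small

The following bound is uniform in $\beta$, including at the percolation threshold. Its proof compares a monotonicity estimate with a martingale estimate, an idea from Aizenman et al. (1987) and O'Donnell and Servedio (2007).

**Lemma 6.** *Fix a cell $\alpha_1$, a level $\beta\ge0$ and an integer $j\ge1$. Let $G$ be the event that $\alpha_1$ has a $j$-th highest peak $y$, that $f(y)>\beta$, and that $f\le a+1$ on $C_\beta(y)$. For every $q\ge1$, uniformly in $\beta$ and $j$,*
$$\mathbb E\big[(pN_\beta(y))^{q+1};G\big]\le H.$$

*Proof.* Stop the exploration at step $N=N_\beta(y)$. If there is no such peak above level $\beta$, stop at $N=1$. Let $\tau(\alpha)$ be the first $i\le N$ for which $B_{\alpha_i}$ overlaps $B_\alpha$, or $\infty$ if there is none. For $i\ge2$, the event $\{\tau(\alpha)=i\}$ does not depend on the points in $B_\alpha$. Define
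$$S_m=\sum_{i=2}^m i^q\sum_{\alpha:\,\tau(\alpha)=i}\big(p-\mathbf 1\{B_\alpha\text{ is empty}\}\big).$$

*Lower bound.* Suppose that $\tau(\alpha)=i\ge2$, and that $G$ holds after the points in $B_\alpha$ are deleted. Deletion preserves $y$, increases $f$, and makes $f>a+1$ on $\alpha$. So before deletion $G$ also holds, and $C_\beta(y)$ misses $\alpha$. By independence,
$$\mathbb P(G,\ \tau(\alpha)=i,\ B_\alpha\text{ empty})\le p\,\mathbb P(G,\ \tau(\alpha)=i,\ \alpha\cap C_\beta(y)=\emptyset).$$
It follows that
$$\mathbb E[S_N;G]\ge p\,\mathbb E\Big[\sum_{\alpha\cap C_\beta(y)\ne\emptyset,\ \tau(\alpha)\ge2}\tau(\alpha)^q;\ G\Big].$$
Each of the $N$ cells meeting $C_\beta(y)$ has finite $\tau$, and each finite value of $\tau$ is taken at most $\Gamma$ times. At least $N/2$ of these cells thus have $\tau\ge N/(2\Gamma)$. Therefore
$$\mathbb E[S_N;G]\ge H^{-1}p\,\mathbb E[N^{q+1};\ G,\ N\ge4\Gamma].\tag{14}$$

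*Upper bound.* Color the cells with $\Gamma^2$ colors so that two blocks of the same color never overlap a common block. Fix a color, and reveal each block $B_\alpha$ of this color entirely at time $\tau(\alpha)$. At each step $i\ge2$ there is at most one such block. It is determined by the earlier steps and overlaps nothing revealed before.

The terms of this color in $S_m$ thus form a martingale. Its increments are bounded by $m^q$ and have conditional variance at most $pm^{2q}$. By (4), summed over the colors,
$$\|S_m\|_r\le Hm^q(1+\sqrt{pm}).\tag{15}$$

*Comparison.* For $m$ a power of two, put $\pi_m=\mathbb P(G,\ m/2<N\le m)$. Let $\Xi=\sum_m(pm)^{q+1}\pi_m$, which is finite because there are finitely many cells. On the event defining $\pi_m$ we have $S_N=S_m$. Multiply (14) by $p^q$, and apply Hölder's inequality and (15):
$$\Xi\le H+H\sum_m(pm)^q(1+\sqrt{pm})\,\pi_m^{1-1/r}.$$
The terms with $pm\le1$ have bounded sum. For the others take $r=4(q+1)$, so that
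$$(pm)^{q+1/2}\pi_m^{1-1/r}\le(pm)^{-1/4}\,\Xi^{1-1/r}.$$
Hence $\Xi\le H(1+\Xi^{1-1/r})$, which gives $\Xi\le H$. ∎

### 4.3 Variance at every resolution

Peaks have density about $p$, and by Lemma 6 each bar is determined by about $1/p$ cells. These two factors cancel in the covariance estimate below.

*Proof of Proposition 2.* Fix $0<\gamma<\min\{1/8,\ c_1/(48\kappa)\}$. The extra atom of $\mu^*$ lies in $\Omega_a$ with probability at most $Hnp$, by (13). So $V_a\le2V_a^*+Hnp$, where $V_a^*$ is defined using $\mu_a^*$.

**First step: truncation.** For an integer $m\ge1$, define
$$b_m(y)=\min\{\beta\ge b(y):N_\beta(y)\le m\}\le f(y).$$
This number is determined by the first $m$ steps of the exploration. For a box $\square_x$ put
$$Y_\alpha^m=\mathbf 1\{Z_\alpha\le m^\gamma\}\cdot\#\{\text{peaks }y\in\alpha:\ (b_m(y),f(y))\in\square_x\}.$$
Let $Y_\alpha^\infty$ be the untruncated count. By (11), $\mu_a^*(\square_x)=\sum_\alpha Y_\alpha^\infty$.

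Suppose that $Y_\alpha^m\ne Y_\alpha^\infty$ and $Z_\alpha\le m^\gamma$. Then some peak in $\alpha$ has $b(y)\le\beta<b_m(y)$ for $\beta=x_1$ or $\beta=x_1+\delta$. For this peak the event of Lemma 6 holds, and $N_\beta(y)>m$. By (13) and Lemma 6, for every $q$,
$$\mathbb P(Y_\alpha^m\ne Y_\alpha^\infty)\le Hm^{-\gamma q}+Hm^\gamma(pm)^{-q}.$$
If $m\ge p^{-1-\gamma}$, then $pm\ge m^{\gamma/2}$. For such $m$, Cauchy–Schwarz and (13) give $\|Y_\alpha^m-Y_\alpha^\infty\|_2\le Hm^{-q}$ for every $q$.

The variable $Y_\alpha^{2m}-Y_\alpha^m$ depends only on the points within distance $C(m+a)$ of $\alpha$. It is thus independent of all but $Hm^d$ of its translates, and its sum over $\alpha$ has standard deviation at most $H\sqrt n\,m^{d/2-q}$.

Now fix
$$m=\lceil p^{-1-\gamma}\delta^{-\gamma}\rceil.$$
Summing over $m,2m,4m,\dots$ with $q$ large gives
$$\operatorname{Var}\sum_\alpha(Y_\alpha^\infty-Y_\alpha^m)\le Hnm^{-3/\gamma}\le Hn\delta^3.$$
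Only a set of $x$ of area at most $H$ contributes. Writing $Y_\alpha=Y_\alpha^m$, we conclude that
$$V_a^*(\delta)\le Hn\delta+2\sum_{\alpha,\alpha'}\delta^{-2}\int\operatorname{Cov}(Y_\alpha,Y_{\alpha'})\,dx.\tag{16}$$

**Second step: covariances.** If $B_\alpha$ and $B_{\alpha'}$ overlap, the corresponding term of the sum in (16) is at most $\mathbb EZ_\alpha Z_{\alpha'}$. By (13), these terms total at most $Hnp^{1/2}$.

For the other terms, consider the following procedure at $\alpha$: read $B_\alpha$ and, if $Z_\alpha\le m^\gamma$, run $m$ steps of the exploration from each peak in $\alpha$. Let $A_\alpha$ be the set of cells read. Its size is at most $s=Hm^{1+\gamma}$. The procedure does not depend on $x$, and it determines $Y_\alpha$ for every $x$.

Fix $\alpha$, and obtain $\tilde\eta$ from $\eta$ by resampling the cells of $A_\alpha$. Then $\tilde\eta$ is a Poisson process independent of everything read by the procedure at $\alpha$. Tildes denote quantities computed from $\tilde\eta$. Put $I=(x_2,x_2+\delta]$.

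If $\tilde A_{\alpha'}$ does not overlap $A_\alpha$, then $Y_{\alpha'}=\tilde Y_{\alpha'}$. If $B_{\alpha'}$ does not overlap $A_\alpha$, then $Y_{\alpha'}\le Z^I_{\alpha'}=\tilde Z^I_{\alpha'}$. In all cases, therefore, $Y_{\alpha'}\le\tilde Y_{\alpha'}+W_{\alpha'}$, where
$$W_{\alpha'}=\tilde Z^I_{\alpha'}\mathbf 1\{\tilde A_{\alpha'}\text{ overlaps }A_\alpha\}+Z^I_{\alpha'}\mathbf 1\{B_{\alpha'}\text{ overlaps }A_\alpha\}.$$
Since $Y_\alpha\ge0$ is independent of $\tilde Y_{\alpha'}$, we get $\operatorname{Cov}(Y_\alpha,Y_{\alpha'})\le\mathbb E[Y_\alpha W_{\alpha'}]$. The variable $W_{\alpha'}$ does not depend on $x_1$, and $\delta^{-1}\int Y_\alpha\,dx_1\le Z_\alpha^I$. Hence
$$\delta^{-1}\int\operatorname{Cov}(Y_\alpha,Y_{\alpha'})\,dx_1\le\mathbb E[Z_\alpha^IW_{\alpha'}].$$

We sum this over the $\alpha'$ whose blocks do not overlap $B_\alpha$, treating the two parts of $W_{\alpha'}$ separately.

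- The pair $(\tilde Z^I_{\alpha'},\tilde A_{\alpha'})$ is independent of $(Z_\alpha^I,A_\alpha)$ and has the same law up to translation. At most $s^2$ translates of one set of $s$ cells overlap another such set. The first part thus contributes at most $s^2(\mathbb EZ_\alpha^I)^2$.
- Neither $Z_\alpha^I$, nor whether the procedure ever reads a cell of $B_{\alpha'}$, depends on the points in $B_{\alpha'}$. They are thus jointly independent of $Z^I_{\alpha'}$. The second part contributes at most $\Gamma s(\mathbb EZ_\alpha^I)^2$.

By (13) the sum is at most $Hs^2p^2\delta^2$, and it vanishes outside an interval of $x_2$ of length $2$. The remaining terms of (16) therefore total at most $Hns^2p^2\delta$. Since $sp\le Hp^{-3\gamma}\delta^{-2\gamma}$, we have proved
$$V_a(\delta)\le Hn\big(p^{1/2}+p^{-6\gamma}\delta^{1/2}\big).\tag{17}$$

**Third step: conclusion.** If $\delta\ge e^{-c_1a^d/2}$, use Lemma 5. Otherwise (12), (17) and the choice of $\gamma$ give
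$$V_a(\delta)\le Hn\big(e^{-\kappa a^d/2}+e^{-c_1a^d/8}\big)\le Cne^{-ca^d}.\qquad∎$$

*Proof of Theorem 2.* By (7), the bars in strips with $a>\sqrt L$ have expected total length at most $C$. For the other strips, apply Lemma 4 with $2^J\asymp\sqrt n$, together with Proposition 2:
$$\mathbb E\,\mathrm{FG}(\mu,\mu')\le C+C\sqrt{n\log n}\sum_a(a+1)^2e^{-ca^d}\le C\sqrt{n\log n}.$$
The lower bound is part of Theorem 1.

By Lemma 2, adding a point to either sample changes FG by at most $KR$. The Poincaré inequality gives $\operatorname{Var}\mathrm{FG}(\mu,\mu')\le Cn$. Hence $\mathrm{FG}/\mathbb E\,\mathrm{FG}\to1$ in probability. The statement on the ratio now follows from (10), Proposition 1 and Markov's inequality. ∎

### 4.4 The planar law of large numbers

*Proof of Theorem 3.* The lower bound of Section 3.4 is local and applies unchanged in a square. The expected distance between two independent copies of $\mu_n^{\rm sq}$ is at most $2\,\mathbb E\,\mathrm{FG}(\mu_n^{\rm sq},n\nu)$. This gives the lower bound.

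For the upper bound, let $U$ be either $T$ or a square of side at least $L$. Let $\mu_U$ be the diagram of a unit-intensity Poisson sample in $U$, and let $f$ be the distance to this sample, on $T$ or $\mathbb R^2$ respectively. Let $M_r$ be the space of locally constant functions on $\{f>r\}$ that vanish on any unbounded component. By duality, $\mathrm{Dgm}(M)=\mu_U$, apart from one extra bar of length at most $L$ on the torus.

Every bounded component of $\{f>r\}$ contains a local maximum of $f$ lying in $U$. The expected number of local maxima of height above $r$ in a set $E\subset U$ is at most
$$C|E|e^{-cr^2}.\tag{18}$$
This follows as in (13), because a disc centered in $U$ of radius $r\le\operatorname{diam}U$ has area at least $cr^2$ in $U$. On the torus we discard the event $\max f\ge L/4$. It has probability at most $Ce^{-cn}$ and contributes $O(1)$ below, since the number of bars is polynomial in the number of points.

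Put $w=\sqrt{A\log n}$, with $A$ so large that $e^{-cw^2}\le1/n$. Place in $U$ disjoint open squares $W_1,\dots,W_h$ of side $L-2w$, at distance at least $w$ from $\partial U$.

For $r<w$, let $M^i_r\subset M_r$ consist of the functions supported on components contained in $W_i$. For $r\ge w$, set $M^i_r=0$. The diagram $\rho_i$ of $M^i$ depends only on the points within distance $w$ of $W_i$. Its law is therefore the same for all $i$ and all $U$.

The module $\bigoplus_iM^i$ is a submodule of the quotient of $M$ obtained by truncation at $w$. Two applications of Lemma 1 give
$$\mathrm{FG}\Big(\mathrm{Dgm}(M),\sum_i\rho_i\Big)\le\int_0^\infty\Big(\dim M_r-\sum_i\dim M^i_r\Big)dr.$$
For $r\ge w$, and for components that miss all the $W_i$, we bound the integrand using (18). Every remaining component meets some $\partial W_i$. Since $f$ is 1-Lipschitz, the coarea formula bounds the integral over $r<w$ of the number of components of $\{f>r\}\cap\partial W_i$ by $w+2L$. Hence
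$$\mathbb E\,\mathrm{FG}\Big(\mu_U,\sum_i\rho_i\Big)\le C\Big(\frac{|U|}n+hL+\Big|U\setminus\bigcup_iW_i\Big|\Big).\tag{19}$$

If $|U|=n$ and $h=1$, the right side is at most $C\sqrt{n\log n}$. Apply this to the torus and to the square. With Theorem 2 and Jensen's inequality, we obtain
$$\mathbb E\,\mathrm{FG}(\mu_n^{\rm sq},\mathbb E\rho_1)\le C\sqrt{n\log n}.$$

Now keep $n$ fixed, and let $U$ be a square whose side tends to infinity, filled by the $W_i$ up to a boundary layer. Divide (19) by $|U|$ and test against each $\varphi$ in (1). In the limit,
$$\mathrm{FG}\big(\nu,\ \mathbb E\rho_1/|W_1|\big)\le C/L.$$
Since $n-|W_1|\le4Lw$ and $\nu$ has finite total persistence, $\mathrm{FG}(n\nu,\mathbb E\rho_1)\le C\sqrt{n\log n}$. The triangle inequality finishes the proof. ∎

## 5 Conclusion

In top degree, the Čech diagrams of two Poisson samples are as far apart, up to constants, as two clouds of independent planar points. Slicing removes exactly the factor $\sqrt{\log n}$ from their distance. For this model, this answers the question of Janthial and Lacombe, and in the plane it determines the speed of the law of large numbers.

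We have not determined the order of FG in the intermediate degrees $1\le k\le d-2$. There the elder rule (11) is unavailable, and Theorem 1 leaves a gap between $\sqrt{n\log n}$ and $n^{2/3}$. By Lemma 4, the variance bound of Proposition 2 is the only missing step. Vietoris–Rips filtrations and transport exponents greater than one are also left open.
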